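# A Short Proof of the Stability Theorem for RMPflow with CLF Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—RMPflow combines controllers designed for separate subtasks into one controller for a robot. Li, Cheng, Boots, and Egerstedt showed that the combined system converges to its set of equilibria when every subtask controller satisfies a Control Lyapunov Function (CLF) constraint, the root inertial matrix is nonsingular, and the task map is an immersion. Their proof also uses properness of the total energy and continuity of the combined controller. In this paper, we give a shorter proof under the same conditions. We follow the residual of the equation of motion along an arbitrary curve, so that RMPflow becomes the chain rule and each CLF constraint becomes a passivity inequality. The proof needs no Lyapunov functions at intermediate nodes and no invariance principle. The same inequality shows that the immersion hypothesis, and the additional hypothesis used for convergence to critical points of the potential, can be omitted. Two examples show that properness and continuity cannot.

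## I. Introduction

A robot that reaches for a goal while avoiding obstacles has to reconcile controllers that live on different spaces and may disagree. Riemannian Motion Policies (RMPs) [2] and RMPflow [3] do this by giving each controller a state-dependent inertial matrix and propagating both through a tree of task maps. Since no subtask is guaranteed the acceleration it requests, the stability of the result requires proof.

The first proof, by Cheng et al. [3], applies to Geometric Dynamical Systems. It shows that a structured version of this class is closed under the operations of RMPflow. Energy arguments were later given for related schemes with weight functions [4], pullback bundle dynamics [5], and optimization fabrics [6].

Li et al. [1] allow any subtask controller that satisfies a CLF constraint. Their main theorem [1, Theorem III.4] is proved by equipping every node of the tree with a Lyapunov function, propagating decay rates through an induction lemma, and applying LaSalle's invariance principle. This is the simplest proof of the theorem that we know in the literature.

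A separate line of work has clarified the algebra of RMPflow. Ratliff et al. [6, Sec. 3.1] derive the pullback by multiplying the left side of the equation of motion by a transposed Jacobian, and note that the tree can be flattened. The least-squares formulation in [7] expresses the same fact. Both are forms of d'Alembert's principle.

We use this viewpoint to answer two questions:

- How little is needed to prove the theorem of [1]?
- Which of its hypotheses can be omitted?

Our main step is to treat the residual of each subtask's equation of motion as an *input*. The CLF constraint then says that the subtask is passive, and the powers supplied to the subtasks add up to the power supplied at the root. On a closed-loop trajectory that power is zero. Two applications of Barbălat's lemma finish the proof.

The ingredients are known. The transformation rule for the residual is that of [6], and summing storage functions over a power-preserving interconnection is due to Willems [8]. Barbălat's lemma [9], [10] is a standard substitute for the invariance principle [11]. Our contribution is the short route they give to the theorem of [1], and the resulting account of its hypotheses. No result of [1]–[7] is assumed.

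## II. Background

We recall the definitions of [1] and two elementary facts from analysis.

### A. Riemannian Motion Policies (RMPs) and RMPflow

Every manifold is identified, through a global coordinate, with an open subset of a Euclidean space. An RMP on a manifold with coordinate $x$ consists of a force $f(x,\dot x)$ and an inertial matrix $M(x,\dot x)$.

An RMP-tree has a manifold at each node and a smooth map from parent to child on each edge. The root $\mathtt r$ carries the configuration space $\mathcal C$, with coordinate $q$. Leaf $k\in\{1,\dots,K\}$ carries a subtask space with coordinate $z_k$ and a given RMP $[f_k,M_k]$. We write $z_k=\psi_k(q)$ for the composition of the edge maps leading to leaf $k$, and $J_k=\partial_q\psi_k$, so that $\dot z_k=J_k\dot q$. The *task map* is $(\psi_1,\dots,\psi_K)$.

Let a node $\mathtt u$ with coordinate $x$ have children $\mathtt v_j$ with coordinates $y_j$ and edge Jacobians $J_{\mathtt e_j}$. Its RMP is defined by the `pullback` operator,

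$$
f_{\mathtt u}=\sum_j J_{\mathtt e_j}^\top\big(f_{\mathtt v_j}-M_{\mathtt v_j}\dot J_{\mathtt e_j}\dot x\big),\qquad
M_{\mathtt u}=\sum_j J_{\mathtt e_j}^\top M_{\mathtt v_j}J_{\mathtt e_j}. \tag{1}
$$

When $M_{\mathtt r}$ is nonsingular, the closed-loop system is $\ddot q=u(q,\dot q)$, with control policy $u=M_{\mathtt r}^{-1}f_{\mathtt r}$.

### B. Control Lyapunov Functions (CLFs)

Each leaf has a continuously differentiable symmetric metric $G_k(z_k,\dot z_k)$, with columns $g_{k,i}$, and a continuously differentiable potential $\Phi_k(z_k)$. Its Lyapunov function candidate and inertial matrix are

$$
V_k=\tfrac12\dot z_k^\top G_k\dot z_k+\Phi_k,\qquad
M_k=G_k+\tfrac12\sum_i\dot z_{k,i}\,\partial_{\dot z_k}g_{k,i}.
$$

The product rule gives $\partial_{\dot z_k}V_k=\dot z_k^\top G_k+\frac12\sum_i\dot z_{k,i}\,\dot z_k^\top\partial_{\dot z_k}g_{k,i}=\dot z_k^\top M_k$. Hence, along any $C^2$ curve,

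$$
\dot V_k=(\partial_{z_k}V_k)\,\dot z_k+\dot z_k^\top M_k\ddot z_k. \tag{2}
$$

The CLF constraint of [1] requires the leaf dynamics $M_k\ddot z_k=f_k$ to give $\dot V_k\le-\alpha_k(\|\dot z_k\|)$. Here $\alpha_k$ is of class $\mathcal K$: continuous, strictly increasing, and zero at zero. By (2), the constraint is that at every state

$$
(\partial_{z_k}V_k)\,\dot z_k+\dot z_k^\top f_k\le-\alpha_k(\|\dot z_k\|). \tag{3}
$$

The total energy, potential, and dissipation are

$$
V_{\mathtt r}(q,\dot q)=\sum_kV_k,\qquad
\Phi_{\mathtt r}(q)=\sum_k\Phi_k,\qquad
D(q,\dot q)=\sum_k\alpha_k(\|J_k\dot q\|),
$$

with leaf quantities evaluated at $(\psi_k(q),J_k\dot q)$. The first two are the sums that [1] accumulates recursively along the tree.

### C. Two Facts from Analysis

A differential equation with a continuous right side has solutions from every initial state, and a maximal solution that stays in a compact subset of the domain exists for all $t\ge0$ [12, Ch. II].

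*Barbălat's lemma* [9] states that if $h:[0,\infty)\to\mathbb R^n$ has a finite limit and $\dot h$ is uniformly continuous, then $\dot h\to0$. To see this, as in [10], let $t\to\infty$ and then $\delta\downarrow0$ in

$$
\|\dot h(t)\|\le\frac{\|h(t+\delta)-h(t)\|}{\delta}+\sup_{|s-s'|\le\delta}\|\dot h(s)-\dot h(s')\|.
$$

## III. The Passivity Interpretation of RMPflow

In this section, we prove one lemma about arbitrary motions of the robot and deduce the stability theorem from it.

### A. A Residual Lemma

Any $C^2$ curve $q(t)$, whether or not it follows the control policy, induces a curve $x(t)$ at every node. Define the *residual* of the node as

$$
\rho=M\ddot x-f.
$$

**Lemma III.1.** *Assume that every leaf satisfies (3). Along every $C^2$ curve in $\mathcal C$,*

$$
\rho_{\mathtt r}=\sum_kJ_k^\top\rho_k, \tag{4}
$$

$$
\dot V_{\mathtt r}\le\dot q^\top\rho_{\mathtt r}-D. \tag{5}
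$$

*Proof.* Since $\ddot y_j=J_{\mathtt e_j}\ddot x+\dot J_{\mathtt e_j}\dot x$, definition (1) says that $\rho_{\mathtt u}=\sum_jJ_{\mathtt e_j}^\top\rho_{\mathtt v_j}$. The edge Jacobians on the path to leaf $k$ multiply to $J_k$, which gives (4).

Substituting $M_k\ddot z_k=f_k+\rho_k$ in (2) and using (3), we get

$$
\dot V_k\le\dot z_k^\top\rho_k-\alpha_k(\|\dot z_k\|).
$$

Sum over $k$ and use $\dot z_k=J_k\dot q$ and (4) to obtain (5). ∎

### B. Global Stability Properties

The proof in [1] relies on two standing conditions, which we state explicitly.

- **(P)** $V_{\mathtt r}$ is proper and bounded below, that is, its sublevel sets are compact.
- **(C)** The control policy $u$ is continuous.

Condition (P) is taken as an assumption in the first sentence of that proof. Condition (C) is implicit in its appeal to LaSalle's principle, which [13] states for locally Lipschitz vector fields. Section IV shows that the theorem is false if either condition is removed.

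**Theorem III.2** ([1, Theorem III.4]). *Assume that every leaf satisfies (3), that $M_{\mathtt r}$ is everywhere nonsingular, that the task map is an immersion, and that (P) and (C) hold. Then every maximal closed-loop solution exists for all $t\ge0$, and its distance to*

$$
\mathcal C_\infty=\Big\{(q,\dot q):\ \dot q=0,\ \sum_kJ_k^\top f_k=0\Big\}
$$

*tends to zero. This is the set of closed-loop equilibria, so it is forward invariant whenever solutions are unique, in particular when $u$ is locally Lipschitz.*

*If, in addition, $f_k=-\nabla\Phi_k$ whenever $\dot z_k=0$, for every $k$, then $\mathcal C_\infty$ equals*

$$
\mathcal C_\infty^\Phi=\{(q,\dot q):\ \dot q=0,\ \nabla\Phi_{\mathtt r}(q)=0\}.
$$

*Proof.* On a constant curve, (4) reads

$$
f_{\mathtt r}(q,0)=\sum_kJ_k^\top f_k(\psi_k(q),0). \tag{6}
$$

Thus $\mathcal C_\infty=\{\dot q=0,\ u=0\}$ is the set of equilibria. Under the additional hypothesis, the right side of (6) is $-\nabla\Phi_{\mathtt r}$, so $\mathcal C_\infty=\mathcal C_\infty^\Phi$.

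On a closed-loop solution $\rho_{\mathtt r}=0$, so (5) gives $\dot V_{\mathtt r}\le-D\le0$. By (P), the state stays in a compact set $S$, the solution exists for all $t\ge0$, and $\int_0^\infty D\,dt<\infty$. By (C), the state has a bounded time derivative. Hence every continuous function on $S$, in particular $D$ and $u$, is uniformly continuous in $t$ along the solution.

Barbălat's lemma, applied to $\int_0^tD$, gives $D\to0$. Since the task map is an immersion, $D$ vanishes only where $\dot q=0$, and so $\dot q\to0$ by compactness of $S$. Barbălat's lemma, applied to $\dot q$, now gives $u=\ddot q\to0$. Every limit point of the solution therefore lies in $\mathcal C_\infty$. As $S$ is compact, the distance to $\mathcal C_\infty$ tends to zero. ∎

### C. Comparison with the Original Proof

Both proofs rest on the energy inequality $\dot V_{\mathtt r}\le-D$. The present one saves work in three places.

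First, [1] obtains the inequality one node at a time, by expanding the derivative of the parent's Lyapunov function into inertial, curvature, and potential terms and cancelling the terms in $\dot J$. To repeat that step, one must also know that the inertial matrix of each intermediate node is generated by its pulled-back metric. Here metrics appear only at the leaves, and $\partial_{z_k}V_k$ is never computed.

Second, [1] identifies the limit set through a separate closed formula for $f_{\mathtt r}$, which requires another pass through the tree. Here the single identity (4) gives both the energy inequality and the limit set.

Third, LaSalle's principle rests on the invariance of limit sets under the flow. Here the one-line estimate in Section II-C takes its place, and convergence does not require uniqueness of solutions.

## IV. The Role of the Hypotheses

This section is not needed for the proof above.

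### A. Two Hypotheses That Can Be Omitted

Because Lemma III.1 holds along every curve, we can also test it on curves that are not solutions.

**Proposition IV.1.** *Assume that every leaf satisfies (3), that $M_{\mathtt r}$ is everywhere nonsingular, and that (C) holds. Then the task map is an immersion and $\mathcal C_\infty=\mathcal C_\infty^\Phi$. If (P) also holds, every maximal closed-loop solution converges to $\mathcal C_\infty^\Phi$.*

*Proof.* At a given state, the acceleration in (4) is arbitrary. Comparing the coefficients of $\ddot q$ gives $M_{\mathtt r}=\sum_kJ_k^\top M_kJ_k$. A vector annihilated by every $J_k$ is therefore annihilated by $M_{\mathtt r}$, and so is zero. Thus the task map is an immersion.

Next, fix $q$, a vector $w$, and $\varepsilon>0$. Apply (5) at $t=0$ to the line $q+t\varepsilon w$, drop the term $-D$, and divide by $\varepsilon$:

$$
w^\top\big(\nabla_qV_{\mathtt r}(q,\varepsilon w)+f_{\mathtt r}(q,\varepsilon w)\big)\le0.
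$$

Both $\nabla_qV_{\mathtt r}$ and $f_{\mathtt r}=M_{\mathtt r}u$ are continuous, and $V_{\mathtt r}(q,0)=\Phi_{\mathtt r}(q)$. Letting $\varepsilon\downarrow0$ gives $w^\top(\nabla\Phi_{\mathtt r}(q)+f_{\mathtt r}(q,0))\le0$ for every $w$. Hence $f_{\mathtt r}(q,0)=-\nabla\Phi_{\mathtt r}(q)$, and (6) gives $\mathcal C_\infty=\mathcal C_\infty^\Phi$. The last claim follows from Theorem III.2. ∎

### B. Two Conditions That Cannot Be Omitted

In both examples, each leaf is attached directly to the root and has subtask space $\mathbb R$, metric $G=1$, and potential $\Phi=z^2/2$. The leaf potentials are proper and the edge maps are surjective, as [1] requires.

*1) Properness.* Let $\mathcal C=\mathbb R^2$, and take the six leaves

$$
z=q_2\pm e^{q_1},\qquad z=q_2\pm\sin q_1,\qquad z=q_2\pm\cos q_1.
$$

Give each the force $f=-z-\dot z$, which satisfies (3) with $\alpha(s)=s^2$. Then

$$
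M_{\mathtt r}=\operatorname{diag}(2e^{2q_1}+2,\ 6),\qquad \Phi_{\mathtt r}=e^{2q_1}+3q_2^2+1.
$$

All hypotheses of Theorem III.2 hold except (P). Solutions even exist for all $t\ge0$, since $\|\dot q\|^2\le V_{\mathtt r}$ and $V_{\mathtt r}$ is nonincreasing. However, $\Phi_{\mathtt r}$ has no critical point, so $\mathcal C_\infty=\mathcal C_\infty^\Phi$ is empty. Properness at the leaves is therefore no substitute for (P).

*2) Continuity.* Let $\mathcal C=\mathbb R$, with one leaf $z=q$ and $\alpha(s)=2s^2$. Let $f(z,\dot z)$ be the number closest to $1$ that satisfies (3), which here reads $\dot z(z+f)\le-2\dot z^2$. All hypotheses of the first part of Theorem III.2 hold except (C). For $\dot z>0$ we have $f=\min\{1,-z-2\dot z\}$, so $z(t)=-e^{-t}$ is a closed-loop solution. But $f(z,0)=1$ for every $z$, so $\mathcal C_\infty$ is empty.

This force is the output of the quadratic program in [1, Sec. IV] for the constant nominal controller $1$. Thus Lipschitz nominal controllers do not by themselves yield a continuous policy, and the assertion to that effect in [1, Theorem IV.1] needs a further hypothesis. For that construction, (C) has to be checked separately.

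## V. Conclusions

We have proved the stability theorem of Li et al. from a single lemma about the residual of the equation of motion. The residual passes through the RMP-tree by the chain rule, and the CLF constraints add up to a passivity inequality at the root. When the leaves satisfy their CLF constraints, the root inertial matrix is nonsingular, the total energy has compact sublevel sets, and the control policy is continuous, the state converges to the set of rest states at critical points of the total potential.
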